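# The effective sample size of incomplete graph signals: From pairs to quadruples of nodes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Graph learning; Incomplete data; Missing information; Spectral approximation; Sample complexity

## Abstract

Graphs are often learned from smooth signals with missing entries. We ask how many complete signals such a data set is worth. For the Gaussian smoothness model, the answer is $N$, the smallest number of signals in which a set of four nodes is jointly observed. First, we prove that the data separate any two connected graphs at least as well as $N$ complete signals do, in symmetrized Kullback–Leibler divergence. This constant is exact for every missing pattern in which each incomplete signal lacks at least three entries. Then, we give a polynomial-time algorithm that learns any connected graph on $d$ nodes within a spectral factor $1\pm\varepsilon$ once $N\gtrsim d\ln d+d/\varepsilon^2$. No assumption on degrees, weights or conditioning is needed. Finally, when entries are observed independently with probability $p$, we show that order $d/(p^4\varepsilon^2)$ signals are necessary and sufficient for small $\varepsilon$ and $d\gtrsim1/p$.

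## 1. Introduction

Graph learning (GL) estimates a network from signals measured on its nodes. Smoothness-based methods [2,3] rest on the model $x\sim\mathcal N(\mu,L^\dagger)$, where $L$ is the graph Laplacian. Zhang and Wang [1] combine this model with a missing mechanism and derive batch and online expectation maximization (EM) algorithms. Their regret bound contains an unevaluated error caused by the missing values, and they leave the conditions for identifying the graph open.

Identifiability itself needs little. If every pair of nodes is sometimes observed, the law of the data determines all effective resistances and hence $L$. This does not tell us how much information survives. We therefore ask: *whatever the graph, how many complete signals is an incomplete data set worth?*

We measure both the divergence between two graphs and the number of signals needed to find a Laplacian $\widehat L$ with

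$$(1-\varepsilon)L_*\preceq\widehat L\preceq(1+\varepsilon)L_*, \tag{1}$$

where $L_*$ is the truth. Such a spectral approximation [4] preserves every cut, every graph frequency and the smoothness of every signal. With complete data, $O(d/\varepsilon^2)$ signals suffice.

Existing tools give two answers when entries are observed with probability $p$. Keeping only complete signals costs a factor $p^{-d}$. Pairwise covariance estimators [5–7] attain the optimal additive error $\|\Sigma\|\sqrt{r/(p^2T)}$ from $T$ signals, where $r$ is the effective rank of the covariance $\Sigma$. To imply (1), this bound needs $T\gtrsim r\chi^2/(p^2\varepsilon^2)$, where $\chi$ is the condition number. The factor $r\chi^2$ has order $d^4$ on a path and is unbounded on weighted graphs.

In GL, the works [8,9] analyze penalized estimators of several related graphs from incomplete data, and [10] gives minimax rates in symmetrized Stein loss for complete data. For discrete Markov random fields, [11] handles erasures under degree and nondegeneracy assumptions. We know of no earlier guarantee of the form (1) for all graphs from polynomially many incomplete signals.

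We obtain three results.

- The information retained in the worst case is governed by the count $N$ of jointly observed quadruples (Theorem 1). The same count gives the contraction factor of the E step in [1] (Corollary 1).
- An algorithm with no tuning parameter attains (1) at the complete-data rate with $T$ replaced by $N$, once $N\gtrsim d\ln d$ (Theorem 2).
- The resulting factor $p^{-4}$ is unavoidable (Theorem 3), although $p^{-2}$ suffices for additive error.

Several tools are borrowed. Counting the coordinates in a monomial is a familiar device under erasures; see [12]. Preconditioning before estimating a Gaussian is used in [13], and our weight update is a form of Winnow [14]. We also use the sparsification theorem of [15], with one additional preserved cost as in [16]. That theorem was applied to Laplacian graphical models in [17] to sparsify an estimate. Here it bounds the complexity of a class of test vectors.

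Section 2 collects background. Section 3 studies the retained information, Section 4 presents the algorithm, and Section 5 proves the lower bound. Section 6 concludes.

**Notations:** The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\dagger$ is the pseudoinverse. We write $\mathbf 1_i$ for a standard basis vector and $D_w=\operatorname{diag}(w)$. The orthogonal projector onto $\mathcal H=\mathbf 1^\perp$ is $\Pi$. Eigenvalues of matrices acting on $\mathcal H$ are taken on $\mathcal H$. The constants $c_0,c_1,c_2$ are positive and universal.

## 2. GSP background

Let $\mathcal V$ have $d\ge4$ nodes and $m=\binom d2$ pairs. For a pair $e=\{i,j\}$, put $b_e=\mathbf 1_i-\mathbf 1_j$ with an arbitrary orientation, and let $B$ have rows $b_e^\top$. Weights $w\ge0$ define the Laplacian $\mathcal Tw=B^\top D_wB$. Let $\mathcal L$ be the set of Laplacians of connected graphs.

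For $L=\mathcal Tw\in\mathcal L$ and $\Sigma=L^\dagger$, the effective resistances $R_e=b_e^\top\Sigma b_e$ satisfy the standard relations

$$(b_e^\top x)^2\le R_e\,x^\top Lx,\qquad w_eR_e\le1,\qquad\sum_ew_eR_e=d-1. \tag{2}$$

For a proper subset $O\subset\mathcal V$, the block $\Sigma_{OO}$ is invertible. Let $K_O$ be its inverse padded with zeros, and put $K_{\mathcal V}=L$ and $K_\emptyset=0$. Substituting $x=\Sigma^{1/2}n$ and solving a least-norm problem gives

$$v^\top K_Ov=\min\{x^\top Lx:\ x\in\mathcal H,\ x_O=v_O\},\qquad v\in\mathcal H. \tag{3}$$

The vector $v$ is feasible in (3), and every feasible vector has the same differences as $v$ inside $O$. Hence, as quadratic forms on $\mathcal H$,

$$\sum_{e\subseteq O}w_eb_eb_e^\top\preceq K_O\preceq L. \tag{4}$$

## 3. Information in incomplete data

### 3.1. Model formulation

Signal $x_t$ is observed on the set $O_t\subseteq\mathcal V$, for $t=1,\dots,T$.

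**Assumption 1.** The signals are independent with law $\mathcal N(\mu,\Sigma_*)$, where $\Sigma_*=L_*^\dagger$ and $L_*=\mathcal Tw^*\in\mathcal L$.

**Assumption 2.** The pattern $(O_t)_{t\le T}$ is independent of the signals.

Thus the data are missing completely at random. In Sections 3 and 4 we condition on the pattern, which may be arbitrary. Define

$$n(A)=\#\{t:A\subseteq O_t\},\qquad N=\min_{|A|=4}n(A).$$

For $L,L'\in\mathcal L$, let $J_O(L,L')$ be the sum of the two Kullback–Leibler (KL) divergences between the marginals on $O$ of $\mathcal N(\mu,L^\dagger)$ and $\mathcal N(\mu,L'^\dagger)$. With primes referring to $L'$, the Gaussian formula reads

$$J_O(L,L')=\tfrac12\operatorname{tr}(K_O\Delta K'_O\Delta),\qquad\Delta=L^\dagger-L'^\dagger. \tag{5}$$

One complete signal has divergence $J=J_{\mathcal V}$, and the data set has divergence $\sum_tJ_{O_t}$. We define its effective sample size as

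$$T_{\rm eff}=\inf_{L\ne L'\in\mathcal L}\frac{\sum_tJ_{O_t}(L,L')}{J(L,L')}.$$

### 3.2. Effective sample size

**Theorem 1.** *Let $T'$ be the number of signals with exactly one or two missing entries. Then*

$$N\le T_{\rm eff}\le N+T'.$$

**Proof.** Let $\Delta$ be any symmetric matrix with range in $\mathcal H$. Applying (4) to both graphs yields

$$\begin{aligned}\sum_t\operatorname{tr}(K_{O_t}\Delta K'_{O_t}\Delta)&\ge\sum_t\sum_{e,f\subseteq O_t}w_ew'_f(b_e^\top\Delta b_f)^2\\&=\sum_{e,f}n(e\cup f)\,w_ew'_f(b_e^\top\Delta b_f)^2\ \ge\ N\operatorname{tr}(L\Delta L'\Delta).\end{aligned} \tag{6}$$

With (5), this proves the lower bound.

For the upper bound, choose a quadruple $A=e\cup f$ with $n(A)=N$. Put $u=b_e/\sqrt2$ and $v=b_f/\sqrt2$. For $\lambda>1$, let

$$L=\Pi+(\lambda-1)(uu^\top+vv^\top),\qquad L'^\dagger=L^\dagger-\theta(uv^\top+vu^\top).$$

All weights of $L$ are positive, so $L'\in\mathcal L$ for small $\theta$. As $\theta\to0$,

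$$\frac{J_O}{J}\longrightarrow\rho_O:=\frac{(u^\top K_Ou)(v^\top K_Ov)+(u^\top K_Ov)^2}{\lambda^2}.$$

By (4), $\rho_O\le1$.

Now suppose that $O$ omits at least three nodes, including a node $i\in A$. We claim that one of $u^\top K_Ou$ and $v^\top K_Ov$ is at most 3.

If all omitted nodes lie in $A$, they include all of $e$ or all of $f$, and the corresponding quantity is zero. Otherwise some $j\notin A$ is omitted. By symmetry assume $u_i=1/\sqrt2$. The vector $x=u-\sqrt2\,\mathbf 1_i+\sqrt2\,\mathbf 1_j$ is feasible for $u$ in (3) and is orthogonal to $u$ and $v$. Its energy is $\|x\|^2=3$, which proves the claim.

The other quantity is at most $\lambda$, so Cauchy–Schwarz gives $\rho_O\le6/\lambda$. Therefore $T_{\rm eff}\le N+T'+6T/\lambda$. Let $\lambda\to\infty$. ∎

The term $T'$ reflects the constraint $\mathbf 1^\top(x-\mu)=0$, which reveals the sum of the missing entries.

### 3.3. Convergence analysis of the E step

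Take $\mu=0$ to be known. At a current graph $L$, the E step of [1] averages the conditional second moments of the signals. Let $Q(L)$ be the expectation of this average under $L_*$, and write $\|\Delta\|_L=\|L^{1/2}\Delta L^{1/2}\|_F$.

**Corollary 1.** *For all $L,L_*\in\mathcal L$,*

$$\|Q(L)-\Sigma_*\|_L\le(1-N/T)\,\|L^\dagger-\Sigma_*\|_L.$$

*If $T'=0$, the factor cannot be reduced.*

**Proof.** With $\Sigma=L^\dagger$, Gaussian conditioning gives

$$Q(L)=\Sigma+\frac1T\sum_t\Sigma K_{O_t}(\Sigma_*-\Sigma)K_{O_t}\Sigma.$$

The matrices $P_t=\Sigma^{1/2}K_{O_t}\Sigma^{1/2}$ are orthogonal projectors. The map $\mathcal A(Z)=T^{-1}\sum_tP_tZP_t$ is self-adjoint on symmetric operators on $\mathcal H$. By (6) with $L'=L$, its spectrum lies in $[N/T,1]$.

For $Z=L^{1/2}(\Sigma-\Sigma_*)L^{1/2}$, the left side of the claim is $\|Z-\mathcal AZ\|_F$, which proves the bound. For sharpness, use the pair from Theorem 1 with $L_*=L'$. There $\langle Z,\mathcal AZ\rangle/\|Z\|_F^2=T^{-1}\sum_t\rho_{O_t}\to N/T$. ∎

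In the language of [18], the fraction of missing information is at most $1-N/T$ on every graph. The corollary makes no claim about the regularized M step of [1].

### 3.4. Some discussions

(1) Under independent observation with probability $p$, $N/T\to p^4$. At the missing ratio $0.3$ used in [1], a long record therefore keeps at least 24% of the divergence between any two graphs, whatever their size.

(2) The framework of [1] allows other graph filters, but Theorem 1 does not extend to all of them. Consider the heat kernel covariance $e^{-L}$. Fix a unit vector $u\in\mathcal H$ with no zero entry, and compare

$$L=a\Pi+\lambda uu^\top,\qquad L'=L+uu^\top,\qquad a=(\lambda+1)d.$$

Both are Laplacians, and a complete signal has divergence $\cosh1-1$. Both covariances dominate $e^{-a}(I-uu^\top)$, and their difference has Frobenius norm at most $e^{-a-\lambda}$. Every proper subset thus has divergence at most $e^{-2\lambda}/\min_iu_i^4$, which tends to zero. For this filter, only complete signals count in the worst case.

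## 4. Graph learning at the effective sample size

### 4.1. Proposed algorithm

The proof of Theorem 1 suggests estimating the $m\times m$ matrix $C=B\Sigma_*B^\top$ of covariances between node differences. Let $\widehat C[ef]$ be the unbiased sample covariance of $b_e^\top x_t$ and $b_f^\top x_t$ over the signals with $e\cup f\subseteq O_t$. This does not require $\mu$. Write $\widehat R_e=\widehat C[ee]$, and from now on let $R_e$ refer to $L_*$.

Whenever $B^\top\varphi=z$, the statistic $\varphi^\top\widehat C\varphi$ is unbiased for $z^\top\Sigma_*z$. With missing data, its variance depends on the choice of the flow $\varphi$. The electrical flow of the true graph is a good choice, but it is unknown. We therefore first learn a graph within a constant factor and then use its electrical flows.

**Algorithm 1** (Graph learning from quadruples)

1. Assign each signal to one of two groups by a fair coin. Compute $\widehat C$ from the first group and $\widehat C'$ from the second.
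2. Initialize $w_e=1/(d\widehat R_e)$.
3. *Coarse step.* Put $L=\mathcal Tw$, $F=D_wBL^{\dagger/2}$ and $H=F^\top\widehat CF$.
   - (a) If $\lambda_{\max}(H)>2$, take a corresponding unit eigenvector $u$. Set $q_e=(\widehat CFu)_e^2$ and $\sigma=-1$.
   - (b) Otherwise, if $\lambda_{\min}(H)<1/2$, take a corresponding unit eigenvector $u$. Set $q_e=(b_e^\top L^{\dagger/2}u)^2$ and $\sigma=1$.
   - (c) Otherwise, go to step 5.
4. Put $\zeta=\max\{\langle w,q\rangle,\ \max_eq_e/\widehat R_e\}$. Multiply each $w_e$ by $\exp\big(\sigma q_e/(8\zeta\widehat R_e)\big)$ and return to step 3.
5. *Refinement step.* Put $\widehat\Sigma=L^{\dagger/2}F^\top\widehat C'FL^{\dagger/2}$. Return $\widehat L=\mathcal T\widehat w$, where $\widehat w\ge0$ minimizes $\|\widehat\Sigma^{1/2}(\mathcal T\widehat w)\widehat\Sigma^{1/2}-\Pi\|$.

Step 1 costs $O(Td^4)$ operations. Each coarse iteration costs $O(d^4)$ operations and two $d\times d$ eigendecompositions. Step 5 is a semidefinite program.

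### 4.2. Error analysis

Define

$$\kappa(w)=\|D_w^{1/2}B\Sigma_*^{1/2}\|^2,\qquad\mathcal K=\{D_w^{1/2}a:\ w\ge0,\ \kappa(w)\le1,\ \|a\|\le1\}.$$

Thus $\kappa(w)$ is the least $\kappa$ with $\mathcal Tw\preceq\kappa L_*$. In particular, $\kappa(w^*)=\kappa(\mathbf 1_e/R_e)=1$. Let $E=\widehat C-C$. In Lemmas 1 and 2, $N$ is the count for the signals used to form $\widehat C$.

**Lemma 1.** *For fixed $\varphi,\psi\in\mathcal K$, $N\ge2$ and $0<s\le N$,*

$$\Pr\big(|\varphi^\top E\psi|>9\sqrt{s/N}\big)\le2e^{-s}.$$

**Lemma 2.** *If $N\ge c_0(d\ln d+\ln(1/\delta))$, then with probability at least $1-\delta$,*

$$\|D_w^{1/2}ED_{w'}^{1/2}\|\le\tfrac1{13}\sqrt{\kappa(w)\kappa(w')}\quad\text{for all }w,w'\ge0. \tag{7}$$

**Lemma 3.** *If (7) holds, the coarse step ends after at most $96\,d\ln d$ updates, with $L_*/3\preceq L\preceq3L_*$.*

Appendix A proves these lemmas. The uniformity in Lemma 2 allows the coarse step to reuse the same data in every iteration.

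**Theorem 2.** *Let Assumptions 1–2 hold, let $\varepsilon,\delta\in(0,1)$, and suppose that*

$$N\ge c_1\left(d\ln d+\frac{d+\ln(1/\delta)}{\varepsilon^2}\right). \tag{8}$$

*With probability at least $1-\delta$, Algorithm 1 makes at most $96\,d\ln d$ updates and returns a Laplacian satisfying (1).*

**Proof.** By Hoeffding's inequality, both groups have count at least $N/4$, except with probability $2d^4e^{-N/8}\le\delta/3$. By Lemmas 2 and 3, except with further probability $\delta/3$, the coarse step ends with

$$\Pi/3\preceq M:=L^{1/2}\Sigma_*L^{1/2}\preceq3\Pi.$$

Condition on the coins and the first group. We have $F^\top CF=M$. The matrix $D_w^{1/2}BL^{\dagger/2}$ is an isometry on $\mathcal H$, so $Fu/\sqrt3\in\mathcal K$ for every unit $u\in\mathcal H$.

Take a $1/4$-net of the unit sphere of $\mathcal H$ with at most $9^d$ points. The norm of a symmetric operator is at most twice its largest absolute quadratic form on this net. Lemma 1, applied to the second group with $s=d\ln9+\ln(6/\delta)$, gives

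$$\|F^\top\widehat C'F-M\|\le2\cdot3\cdot9\sqrt{4s/N}$$

except with probability $\delta/3$. Consequently,

$$(1-\varepsilon')\Sigma_*\preceq\widehat\Sigma\preceq(1+\varepsilon')\Sigma_*,\qquad\varepsilon'=324\sqrt{s/N}\le\varepsilon/3.$$

The objective in step 5 is at most $\varepsilon'$ at $w^*$, and hence also at $\widehat w$. It follows that

$$\frac{1-\varepsilon'}{1+\varepsilon'}L_*\preceq\widehat L\preceq\frac{1+\varepsilon'}{1-\varepsilon'}L_*,$$

which implies (1). ∎

**Remark 1.** Theorem 2 also controls signal recovery. Suppose $\mu$ is known, and impute an entry of a new signal by the conditional mean under $\widehat L$. This rule minimizes the error variance under $\widehat L$ among linear predictors. By (1), its true mean squared error is at most $(1+\varepsilon)/(1-\varepsilon)$ times the optimum, for every node and every missing pattern.

## 5. Lower bound

Suppose now that each entry is observed independently with probability $p$. A Chernoff bound gives $N\ge Tp^4/2$, except with probability $d^4e^{-Tp^4/8}$. By Theorem 2,

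$$T=O\big(p^{-4}(d\ln d+d/\varepsilon^2)\big) \tag{9}$$

signals suffice at any fixed confidence level.

**Theorem 3.** *Let $d\ge52/p$ and $0<\varepsilon\le1/12$. Any estimator that attains (1) with probability at least $1/2$ for every $L_*\in\mathcal L$, even with $\mu=0$ known, requires*

$$T\ge\frac{c_2\,d}{p^3(p+\varepsilon^2)\,\varepsilon^2}.$$

*In particular, the sample complexity is $\Theta\big(d/(p^4\varepsilon^2)\big)$ when also $\varepsilon^2\le\min\{p,1/\ln d\}$.*

**Proof.** *Reference graph.* Put $k=\lfloor d/2\rfloor-3$, so that $k\ge\max\{23,\,d/3,\,1/p\}$. Put $\theta=4\varepsilon\le1/3$ and $\eta=4\theta^2<1/2$. Divide the nodes into two hubs, $k$ disjoint pairs, and $r\in\{4,5\}$ auxiliary nodes. Define $L_0$ by adding the following weights:

- $\eta$ between each hub and each paired node;
- $\eta/k$ between any two of the $2k$ paired nodes;
- a further $1-2\eta$ inside each of the $k$ pairs;
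- a small $\xi\in(0,2k\eta/r]$ between each hub and each auxiliary node.

Let $b_0$ be the difference vector of the hubs and $b_j$ that of pair $j$. These are eigenvectors of $L_0$, with eigenvalues $\lambda=2k\eta+r\xi\le4k\eta$ and $2$, respectively.

*Alternatives.* For $\sigma\in\{\pm1\}^k$, put

$$u=\frac{b_0}{\sqrt{2\lambda}},\qquad v_\sigma=\frac1{2\sqrt k}\sum_j\sigma_jb_j,\qquad\Sigma_\sigma=L_0^\dagger+\theta(uv_\sigma^\top+v_\sigma u^\top).$$

The vectors $u,v_\sigma$ are orthonormal for $L_0$. With $y=\lambda u$ and $z=2v_\sigma$,

$$\Sigma_\sigma^\dagger=L_0+\frac{\theta^2(yy^\top+zz^\top)-\theta(yz^\top+zy^\top)}{1-\theta^2}.$$

This adds a positive weight between the hubs. It changes each weight between paired nodes by at most $\eta/(3k)$, and each weight between a hub and a paired node by at most $\frac43\theta\sqrt{2\eta}<\eta$. Thus $\Sigma_\sigma^\dagger\in\mathcal L$.

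*Separation.* By the Varshamov–Gilbert bound, there are at least $e^{k/8}$ sign vectors with pairwise Hamming distance at least $k/4$. Any two of them satisfy

$$\|L_0^{1/2}(\Sigma_\sigma-\Sigma_{\sigma'})L_0^{1/2}\|=\theta\|L_0^{1/2}(v_\sigma-v_{\sigma'})\|\ge\theta.$$

If one matrix satisfied (1) for both graphs, this norm would be at most $2\varepsilon(1+\theta)/(1-\varepsilon)<\theta$. A successful estimator therefore identifies $\sigma$.

*Information per signal.* Let $K_O$ refer to $L_0$, and put $a_u=u^\top K_Ou\le1$ and $a_v=v_\sigma^\top K_Ov_\sigma\le1$. The eigenvalues $\alpha_i$ of the whitened covariance perturbation on $O$ lie in $[-\theta,\theta]$. The divergence of the alternative from the reference on $O$ is therefore

$$\mathrm{KL}_O=\tfrac12\sum_i\big(\alpha_i-\ln(1+\alpha_i)\big)\le\tfrac12\sum_i\alpha_i^2\le2\theta^2a_ua_v. \tag{10}$$

All auxiliary nodes are observed with probability at most $p^4$. Otherwise, a missing auxiliary node can absorb the constraint $x\in\mathcal H$ in (3). We may then ignore that constraint and the auxiliary edges at a cost $O(\xi)$, with the other parameters fixed. Without those edges, a vector supported on the paired nodes has energy at most

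$$4\eta\|x\|^2+\sum_{j=1}^k(b_j^\top x)^2. \tag{11}$$

Let $Z$ be the fraction of pairs with at least one observed node, and $Z_2$ the fraction with two.

To bound $a_v$, copy $v_\sigma$ on the observed nodes, extend it constantly on each half-observed pair, and use zero elsewhere. This vector has squared norm $Z/2$, so (11) gives

$$a_v\le Y+O(\xi),\qquad Y:=Z_2+2\eta Z.$$

If neither hub is observed, $a_u=0$. If exactly one is observed, give its value to both hubs and to all wholly unobserved pairs, and use zero on the other pairs. Subtracting that value from every node and applying (11) gives

$$a_u\le4\eta\cdot\frac{2kZ}{2\lambda}+O(\xi)\le2Z+O(\xi).$$

Different pairs are observed independently. Hence $\mathbb EY\le p^2+4\eta p$ and $\mathbb E[YZ]\le(2p+1/k)\mathbb EY\le3p\,\mathbb EY$. For small enough $\xi$,

$$\mathbb E[a_ua_v]\le p^4+p^2\,\mathbb EY+4p\,\mathbb E[YZ]+O(\xi)\le52p^3(p+\eta).$$

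By (10), each masked signal has KL divergence at most $I=104\,\theta^2p^3(p+\eta)$ from the reference. Fano's inequality bounds the average success probability by $8(TI+\ln2)/k$. Since $k\ge23$, success probability $1/2$ requires $TI\ge k/32$. Substituting $\theta$ and $\eta$ proves the bound, and (9) gives the last assertion. ∎

## 6. Conclusion

For smooth Gaussian graph signals, pairs of nodes identify the graph, while quadruples determine how much information survives in the worst case. The quadruple count controls the divergence between graphs and the contraction of the E step. It also takes the place of the sample size in an efficient spectral learning guarantee.

The sample bounds match up to constants in the range stated in Theorem 3. Outside that range, we have not determined whether the term $d\ln d$ is necessary, or whether $p^{-3}$ can replace $p^{-4}$ at constant accuracy. The results assume noiseless observed entries and a missing pattern independent of the signals.

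## Appendix A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Write $\varphi=D_w^{1/2}a$ and $\psi=D_{w'}^{1/2}a'$ as in the definition of $\mathcal K$. The matrices $V=D_w^{1/2}B\Sigma_*^{1/2}$ and $V'=D_{w'}^{1/2}B\Sigma_*^{1/2}$ have norm at most one. Write $x_t=\mu+\Sigma_*^{1/2}g_t$ with independent standard Gaussian vectors $g_t$, and stack them into $g$.

For pairs $e,f$, put $n=n(e\cup f)\ge N$. If both $O_t$ and $O_\tau$ contain $e\cup f$, set

$$c^{ef}_{t\tau}=\begin{cases}1/n,&t=\tau,\\-1/(n(n-1)),&t\ne\tau.\end{cases}$$

Otherwise set $c^{ef}_{t\tau}=0$. Then $\varphi^\top\widehat C\psi=g^\top Ag$, where $A$ has blocks

$$A_{t\tau}=V^\top G_{t\tau}V',\qquad G_{t\tau}[ef]=a_ea'_fc^{ef}_{t\tau}.$$

Its mean is $\varphi^\top C\psi$. Since $\sum_{t,\tau}(c^{ef}_{t\tau})^2=1/(n-1)$,

$$\|A\|_F^2\le\sum_{e,f}\frac{a_e^2a_f'^2}{N-1}\le\frac2N.$$

Each diagonal block has norm at most $\|G_{tt}\|_F\le1/N$. The off-diagonal blocks have total squared Frobenius norm at most $1/(N(N-1))\le2/N^2$. Thus $\|A\|\le3/N$. Symmetrizing $A$ increases neither norm.

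For symmetric $A$, the Gaussian chaos inequality [19, Example 2.12] states that

$$\Pr\big(|g^\top Ag-\operatorname{tr}A|>2\|A\|_F\sqrt s+2\|A\|s\big)\le2e^{-s}.$$

For $s\le N$, the threshold is at most $9\sqrt{s/N}$. ∎

**Proof of Lemma 2.** We use the following case of [15, Theorem 3.1]. For finitely many vectors $v_e$ in a $d$-dimensional space, there are scalars $s_e\ge0$, at most $4d$ of them nonzero, with

$$\sum_ev_ev_e^\top\preceq\sum_es_ev_ev_e^\top\preceq9\sum_ev_ev_e^\top.$$

For $h\in\mathbb R^m$, define

$$S(h)=\max_{\varphi\in\mathcal K}h^\top\varphi=\max_{\kappa(w)\le1}\Big(\sum_ew_eh_e^2\Big)^{1/2}.$$

The maximum is attained because $\kappa(w)\le1$ forces $w_e\le1/R_e$. For a set $U$ of $\ell=\min\{4d,m\}$ pairs, let $\mathcal K_U$ consist of the elements of $\mathcal K$ supported on $U$, and define $S_U$ correspondingly.

Take a maximizer $w$ for $S(h)$, and apply the cited theorem to $v_e=\sqrt{w_e}\,(b_e,h_e)\in\mathcal H\times\mathbb R$. The weights $\widetilde w_e=s_ew_e/9$ have at most $\ell$ nonzero entries. They satisfy $\kappa(\widetilde w)\le1$ and $\sum_e\widetilde w_eh_e^2\ge S(h)^2/9$. Hence

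$$S(h)\le3\max_US_U(h).$$

The convex hull of $\mathcal K_U$ is the unit ball of a norm on $\mathbb R^U$. Choose a maximal $1/2$-separated subset $\mathcal M_U$ of $\mathcal K_U$ in that norm. A volume comparison gives $|\mathcal M_U|\le5^\ell$, and maximality gives

$$S_U(h)\le\max_{\varphi\in\mathcal M_U}h^\top\varphi+\tfrac12S_U(h).$$

The deterministic set $\mathcal M=\bigcup_U\mathcal M_U$ therefore has at most $(5m)^{4d}$ elements, and $S(h)\le6\max_{\varphi\in\mathcal M}h^\top\varphi$ for every $h$. Using this in each argument,

$$\max_{\varphi,\psi\in\mathcal K}|\varphi^\top E\psi|\le36\max_{\varphi,\psi\in\mathcal M}|\varphi^\top E\psi|.$$

Apply Lemma 1 and a union bound with $s=8d\ln(5m)+\ln(2/\delta)$. With probability at least $1-\delta$, the right side is at most $324\sqrt{s/N}$, which is at most $1/13$ for large $c_0$. Rescaling $w$ and $w'$ gives (7). ∎

**Proof of Lemma 3.** Taking $w=w'=\mathbf 1_e/R_e$ in (7) gives

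$$\tfrac{12}{13}R_e\le\widehat R_e\le\tfrac{14}{13}R_e.$$

At any iteration, put $M=L^{1/2}\Sigma_*L^{1/2}$ and $\kappa=\kappa(w)=\|M\|$. By (7), $\|H-M\|\le\kappa/13$, so $\kappa\le\frac{13}{12}\lambda_{\max}(H)$. We first show that every update satisfies

$$\sigma\langle w^*-w,q\rangle\ge\zeta/4. \tag{A.1}$$

*Case (a).* Put $\lambda=\lambda_{\max}(H)>2$, and write $Fu=D_w^{1/2}a$ with $\|a\|=1$. Since $\lambda=a^\top D_w^{1/2}\widehat CFu$, Cauchy–Schwarz gives $\langle w,q\rangle\ge\lambda^2$.

If $\kappa(w')=1$, then $\|D_{w'}^{1/2}CD_w^{1/2}\|\le\sqrt\kappa$. Together with (7), this gives

$$\langle w',q\rangle=\|D_{w'}^{1/2}\widehat CD_w^{1/2}a\|^2\le\big(\tfrac{14}{13}\big)^2\kappa\le\tfrac32\lambda\le\tfrac34\langle w,q\rangle.$$

The choices $w'=\mathbf 1_e/R_e$ show that $\zeta=\langle w,q\rangle$. The choice $w'=w^*$ then proves (A.1).

*Case (b).* Here $\kappa\le13/6$, so $\|H-M\|\le1/6$ and $u^\top Mu\le2/3$. Therefore

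$$\langle w,q\rangle=1,\qquad\langle w^*,q\rangle=u^\top M^\dagger u\ge\tfrac32.$$

By (2), $q_e\le R_e\langle w^*,q\rangle$, so $\zeta\le\frac{13}{12}\langle w^*,q\rangle$. Thus $\langle w^*-w,q\rangle\ge\frac13\langle w^*,q\rangle\ge\frac4{13}\zeta$, proving (A.1).

*Number of updates.* With $0\ln0=0$, consider the nonnegative potential

$$\Phi(w)=\sum_e\widehat R_e\Big(w_e^*\ln\frac{w_e^*}{w_e}-w_e^*+w_e\Big).$$

We have $q_e/(\zeta\widehat R_e)\in[0,1]$, and $e^y\le1+y+y^2$ for $|y|\le1$. One update therefore changes $\Phi$ by at most

$$-\frac{\sigma\langle w^*-w,q\rangle}{8\zeta}+\frac{\langle w,q\rangle}{64\zeta}\le-\frac1{64}.$$

By (2), the numbers $\beta_e=\widehat R_ew_e^*$ are at most $14/13$ and sum to at most $14d/13$. At initialization,

$$\Phi=\sum_e\beta_e(\ln d+\ln\beta_e-1)+\frac md\le\frac{14}{13}d\ln d+\frac d2\le\frac32d\ln d.$$

There are consequently at most $96\,d\ln d$ updates. At termination, $\Pi/2\preceq H\preceq2\Pi$ and $\|H-M\|\le1/6$. Hence $\Pi/3\preceq M\preceq3\Pi$, which is the claim. ∎

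## References

[1] X. Zhang, Q. Wang, Graph learning from incomplete graph signals: From batch to online methods, Signal Process. 226 (2025) 109663.

[2] X. Dong, D. Thanou, P. Frossard, P. Vandergheynst, Learning Laplacian matrix in smooth graph signal representations, IEEE Trans. Signal Process. 64 (2016) 6160–6173.

[3] V. Kalofolias, How to learn a graph from smooth signals, in: Proc. AISTATS, 2016, pp. 920–929.

[4] D.A. Spielman, S.-H. Teng, Spectral sparsification of graphs, SIAM J. Comput. 40 (2011) 981–1025.

[5] K. Lounici, High-dimensional covariance matrix estimation with missing observations, Bernoulli 20 (2014) 1029–1058.

[6] K. Lounici, G. Pacreau, Robust covariance estimation with missing values and cell-wise contamination, arXiv:2306.00752.

[7] P. Abdalla, Covariance estimation under missing observations and $L_4$–$L_2$ moment equivalence, arXiv:2305.12981.

[8] X. Yang, M. Sheng, Y. Yuan, T.Q. Quek, Network topology inference from heterogeneous incomplete graph signals, IEEE Trans. Signal Process. 69 (2020) 314–327.

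[9] C. Peng, X. Shen, Learning time-varying graphs from incomplete graph signals, arXiv:2510.17903.

[10] J. Ying, J.V. de M. Cardoso, D.P. Palomar, Minimax estimation of Laplacian constrained precision matrices, in: Proc. AISTATS, 2021.

[11] L. Hamilton, F. Koehler, A. Moitra, Information theoretic properties of Markov random fields, and their algorithmic applications, arXiv:1705.11107.

[12] Y. Kou, Y. Wang, R. Meka, Learning with erasures, arXiv:2612.39885.

[13] G. Kamath, J. Li, V. Singhal, J. Ullman, Privately learning high-dimensional distributions, in: Proc. COLT, 2019.

[14] N. Littlestone, Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm, Mach. Learn. 2 (1988) 285–318.

[15] J. Batson, D.A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012) 1704–1721.

[16] M.K. de Carli Silva, N.J.A. Harvey, C.M. Sato, Sparse sums of positive semidefinite matrices, ACM Trans. Algorithms 12 (2016).

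[17] I. Echave-Sustaeta Rodríguez, A. Abiad, F. Röttger, Spectral sparsification of Laplacian-constrained Gaussian and Hüsler–Reiss graphical models, arXiv:2606.16681.

[18] A.P. Dempster, N.M. Laird, D.B. Rubin, Maximum likelihood from incomplete data via the EM algorithm, J. R. Stat. Soc. B 39 (1977) 1–38.

[19] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities: A Nonasymptotic Theory of Independence, Oxford University Press, 2013.
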